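# A deterministic sparse multidimensional FFT for nonnegative vectors

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a deterministic sparse FFT for nonnegative spectra in any dimension. For a vector of size $N$ with $R$ dominant entries and polynomial signal-to-noise ratio, it takes $O(R\log N)$ adaptively chosen samples and $O(R\log^2R\log N)$ operations. It tolerates an arbitrary nonnegative tail and adversarial sample errors. With $R\log^{O(1)}N$ samples and operations, it estimates every coefficient to within the $\ell_1$ norm of the tail divided by $R$, plus a constant times the noise level. A deterministic algorithm that gives up either nonnegativity or adaptivity needs $\Omega(\min\{N,R^2\})$ samples for this guarantee. A randomized non-adaptive variant of the first algorithm uses $O(R\log(N/p))$ samples for failure probability $p$.

## 1 Introduction

The FFT computes all $N$ Fourier coefficients of a signal in $O(N\log N)$ operations. Sparse FFTs aim at a cost governed by the number $R\ll N$ of coefficients that matter. Letourneau, Langston, Meister and Lethin [1] considered nonnegative $R$-sparse spectra with low-level noise, sampled at arbitrary points of the torus. Their randomized algorithm works in any dimension. Up to doubly logarithmic factors, it uses $R\log R\log N\log(1/p)$ samples and $R\log^2R\log N\log(1/p)$ operations, where $p$ is the failure probability.

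Among randomized algorithms for general one-dimensional spectra, Hassanieh, Indyk, Katabi and Price [2] achieve time $O(R\log N\log(N/R))$, and Kapralov [3] achieves $O(R\log N)$ samples in time $R\log^{O(1)}N$. Cheraghchi and Lyu [4] treat samples restricted to a high-dimensional grid, in time polynomial in $R\log N$.

The deterministic algorithms known to us that tolerate noise on arbitrary supports are at least quadratic in $R$ [5, 6, 7]. Li and Nakos [7] obtain the entrywise $\ell_\infty/\ell_1$ guarantee, for which quadratic cost is necessary on general inputs [8]. Prony's method needs only $2R$ samples but is unstable for close frequencies. The nearly quadratic deterministic algorithm of [9] assumes exact sparsity. Nonnegativity was used in [10] for supports inside a short interval. The deterministic work closest to ours is [11, 12], which selects a dilation adaptively at each dealiasing step, in total time $O(R^2\log N)$.

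We show that nonnegativity and adaptive sampling together remove the quadratic cost. Table 1 summarizes the bounds.

| Reference | Samples | Time | Type | Model |
|---|---|---|---|---|
| [1] | $R\log R\log N\log\frac1p$ | $R\log^2R\log N\log\frac1p$ | randomized | nonnegative, noisy |
| [2] | $R\log N\log\frac NR$ | $R\log N\log\frac NR$ | randomized | complex, $\ell_2/\ell_2$ |
| [3] | $R\log N$ | $R\log^{O(1)}N$ | randomized | complex, $\ell_2/\ell_2$ |
| [7] | $R^2\log^2N$ | $R^2\log^3N$ | deterministic | complex, $\ell_\infty/\ell_1$ |
| [12] | at most the time | $R^2\log N$ | deterministic, adaptive | sparse, no cancellation |
| Theorem 1 | $R\log N$ | $R\log^2R\log N$ | deterministic, adaptive | nonnegative, $\ell_1/\ell_1$ |
| Theorem 2 | $R\log^4R\log^3N$ | $R\log^6R\log^3N$ | deterministic, adaptive | nonnegative, $\ell_\infty/\ell_1$ |
| Theorem 3 | $R\log\frac Np$ | $R\log R\log\frac Rp\log N$ | randomized | nonnegative, $\ell_1/\ell_1$ |

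*Table 1. Orders of magnitude at polynomial signal-to-noise ratio. The first row omits doubly logarithmic factors, and the time in the last row is an expectation.*

We take from [1] the dealiasing loop, the separation of support from values, and the reduction to one dimension. Three further ingredients give the improvement.

1. We test candidates with Capon's estimator [13], also known as the Christoffel function, evaluated as in [14]. We prove that it never underestimates a coefficient and is large on only $O(R)$ short arcs.
2. We find a dilation that spreads a known set of $O(R)$ frequencies in $O(R\log^2R)$ operations. The dilations form the multiply-shift family [15], which Raman [16] derandomized by conditional expectations in quadratic time. Our trie counters resemble those of [17].
3. We find a dilation that also keeps the *unknown* tail away from the candidates. This uses a pessimistic estimator in the sense of [18] which can be measured from $O(R)$ samples. Li and Nakos [7] also use pessimistic estimators, but offline and over all pairs of frequencies.

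Section 2 states the problem and the theorems. Section 3 describes the algorithms in one dimension, and Section 4 covers higher dimensions and grid samples. Proofs are collected in Appendix A.

## 2 Problem, results and preliminaries

Write $e(x)=e^{2\pi ix}$, and let $\|\theta\|$ be the distance from $\theta$ to the nearest integer. Consider
$$f(x)=\sum_{j=0}^{N-1}\hat f_j\,e(-xj),\qquad \hat f_j\ge0 .$$
By padding with zeros, we take $N$ to be a power of two. We are given $2\le R\le N$ and $\eta>0$. A sample at a real point $x$ returns a value $\tilde f(x)$ with $|\tilde f(x)-f(x)|\le\eta$, and the errors are otherwise arbitrary.

We call the noise *spectral* if $\tilde f(x)-f(x)=\sum_j\hat\nu_je(-xj)$ for a complex vector $\hat\nu$ with $\|\hat\nu\|_1\le\eta$. This includes the hypothesis $\sqrt N\|\hat\nu\|_2\le\eta$ of [1].

Let $t$ be the sum of the entries of $\hat f$ other than the $R$ largest, and put
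$$\tau=2t/R+6\eta,\qquad \Gamma=2+\|\hat f\|_1/\eta .$$
The algorithms do not know $t$. They learn $\Gamma$ up to a constant factor from $\tilde f(0)$. We count exact arithmetic operations, comparisons, evaluations of elementary functions, and standard operations on $O(\log N)$-bit integers, including finding the lowest nonzero bit.

**Theorem 1.** *A deterministic algorithm with $O(R\log N)$ samples and $O(R\log^2R\log(N\Gamma))$ operations returns a set $\mathcal T$ of size $O(R)$ and a vector $g$ supported on $\mathcal T$ such that:*

*(a) $\mathcal T$ contains every $j$ with $\hat f_j>\tau$;*

*(b) $\|g-\hat f\|_1\le11\|\hat f_{\mathcal T^c}\|_1+O(\sqrt R\,\eta)$, and for spectral noise the last term is at most $11\eta$.*

By (a),
$$\|\hat f_{\mathcal T^c}\|_1\le t+R\tau=3t+6R\eta, \tag{1}$$
so the error is always $O(t+R\eta)$.

The setting of [1] is $t=0$ with spectral noise that is small compared with the least nonzero entry $\mu$. If $\mu>22\eta$, Theorem 1 gives $\|g-\hat f\|_2\le\|g-\hat f\|_1\le11\eta$, and the support is exactly $\{j:g_j>11\eta\}$. So the failure probability drops to zero and the sample count drops by a factor $\log R\log(1/p)$. The sample count is also independent of the dynamic range.

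**Theorem 2.** *A deterministic algorithm with $O(R\log^4R\log^2N\log\Gamma)$ samples and $O(R\log^6R\log^2N\log\Gamma)$ operations returns an $O(R)$-sparse vector $g$ with*
$$0\le\hat f_j-g_j\le 2t/R+20\eta\qquad\text{for every }j .$$

Doubling $R$ removes the factor 2. Both algorithms are adaptive, whereas that of [1] is not. The next result improves the sample bound of [1] without adaptivity.

**Theorem 3.** *Let $0<p<1/2$, and let $\tilde f$ be a fixed function. A randomized algorithm takes $O(R\log(N/p))$ non-adaptive samples and performs $O(R\log R\log(R/p)\log(N\Gamma))$ operations in expectation. With probability at most $p$ it reports failure. Otherwise its output satisfies Theorem 1(a) and (b).*

We use four standard facts.

**(F1) Large sieve [19].** If the points $\theta_r$ are at mutual distance at least $\delta$ modulo 1, and $m$ runs over $n$ consecutive integers, then $\sum_r|\sum_mu_me(m\theta_r)|^2\le(n+1/\delta)\|u\|_2^2$.

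**(F2) Exact sums [20].** Given $n$ real points $\theta_r$, the sums $\sum_{|m|\le n}u_me(m\theta_r)$ for all $r$ can be computed in $O(n\log^2n)$ operations. So can the sums $\sum_ru_re(m\theta_r)$ for all $|m|\le n$.

**(F3) Approximate sums [21].** The same sums can be computed with error at most $\epsilon\|u\|_1$ each, in $O(n\log(n/\epsilon))$ operations.

**(F4) Toeplitz inversion [22, 23].** Let $A$ be an $n\times n$ Hermitian positive definite Toeplitz matrix. The first column $y$ of $A^{-1}$ can be computed in $O(n\log^2n)$ operations, and
$$y_0A^{-1}=L(y)L(y)^*-L(y')L(y')^*,\qquad y'=(0,\bar y_{n-1},\dots,\bar y_1).$$
Here $L(y)$ is the lower triangular Toeplitz matrix with first column $y$.

Throughout, $B=2^b$ is the power of two in $[2^{10}R,2^{11}R)$, and $D=2B$. The normalized Fejér kernel is
$$F(\theta)=\sum_{|m|<D}\hat F(m)e(m\theta),\qquad \hat F(m)=\frac{1-|m|/D}{D}.$$
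It satisfies $F(0)=1$ and $0\le F(\theta)\le\min\{1,(2D\|\theta\|)^{-2}\}$.

Let $G$ be any even trigonometric polynomial of degree less than $D$ with nonnegative coefficients. From $2D-1$ samples we can form
$$S_G(l;\sigma,y)=\operatorname{Re}\sum_{|m|<D}\hat G(m)\,e((m\sigma+y)l)\,\tilde f(m\sigma+y).$$
Substituting the expansion of $f$ gives
$$\Big|S_G(l;\sigma,y)-\operatorname{Re}\sum_j\hat f_j\,G(\sigma(l-j))\,e(y(l-j))\Big|\le\eta\,G(0). \tag{2}$$
By (F2), computing $S_G$ at $O(R)$ indices $l$ takes $O(R\log^2R)$ operations.

## 3 A deterministic sparse FFT in 1D

### 3.1 Finding the support

As in [1], we determine the frequencies modulo $2,4,\dots,N$ in turn. Each step doubles a list of candidates, which must then be pruned.

#### 3.1.1 A test without false negatives

Fix a real $\sigma$ and sample at $0,\sigma,\dots,(B-1)\sigma$. Let $A$ be the $B\times B$ Hermitian Toeplitz matrix with diagonal entries $\operatorname{Re}\tilde f(0)/B+2\eta$ and entries $\tilde f(m\sigma)/B$ on the $m$-th subdiagonal. Define
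$$v(\theta)=B^{-1/2}\big(e(-m\theta)\big)_{0\le m<B},\qquad \phi(\theta)=\frac1{v(\theta)^*A^{-1}v(\theta)} .$$
We call $\phi$ the *score*, and the arcs $[c/B,(c+1)/B)$ of the circle *cells*.

**Proposition 1.** *For every $\sigma$, the matrix $A$ is positive definite, and:*

*(i) $\phi(\sigma j)\ge\hat f_j$ for all $j$;*

*(ii) fewer than $16R$ cells contain a point with $\phi>\tau$;*

*(iii) $\phi$ can be evaluated at $K$ points in $O((K+B)\log^2B)$ operations.*

Part (ii) does not depend on the size of the $R$ largest entries. To prune the list, it therefore suffices that few candidates share a cell.

#### 3.1.2 Rapid selection of a dilation

Let $M=2^k$. Two distinct residues $l,l'$ modulo $M$ are *close* under an integer $a$ if $\|a(l-l')/M\|<1/B$.

**Proposition 2.** *Let $\mathcal M$ be a set of $K$ residues modulo $M$, with weights $w_l\ge0$ of total $w$. Under a uniformly random odd $a$, each pair is close with probability at most $3/B$. If $K=O(R)$, then in $O(R\log^2R)$ operations one can find an odd $a$ such that*
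$$\sum_{\{l,l'\}\ \mathrm{close}}(w_l+w_{l'})\le3Kw/B .$$

**Algorithm 1 (support).** Set $\mathcal T_0=\{0\}$. For $k=1,\dots,\log_2N$:

1. Let $\mathcal M_k=\mathcal T_{k-1}\cup(\mathcal T_{k-1}+2^{k-1})$.
2. Choose $a$ by Proposition 2 with $M=2^k$ and unit weights. Put $\sigma=a/2^k$.
3. Assign each $l\in\mathcal M_k$ the score $\phi(\sigma l)$ and the cell containing $\sigma l$.
4. Rank the occupied cells by the best score of a candidate in them. Let $\mathcal T_k$ consist of all candidates in the first $16R$ cells.

Return the last list, $\mathcal T$.

**Proposition 3.** *Algorithm 1 takes $O(R\log N)$ samples and $O(R\log^2R\log N)$ operations, and $|\mathcal T|\le32R$. The set $\mathcal T$ contains every $j$ with $\hat f_j>\tau$. This last property holds for any choice of the integers $a$.*

### 3.2 Recovering the values

An index $l\in\mathcal T$ is *isolated* by $a$ if no other element of $\mathcal T$ is close to it under $a$, with $M=N$.

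**Algorithm 2 (values).**

1. Give each $l\in\mathcal T$ weight 1. For $i=1,\dots,L=4\lceil\log_2(32R)\rceil$, choose $a_i$ by Proposition 2, and double the weight of each index that $a_i$ does not isolate.
2. Let $I_l$ be the set of $i$ for which $a_i$ isolates $l$, and put $\sigma_i=a_i/N$. For $l\in\mathcal T$ and $0\le j<N$, define
$$y_l=\frac1{|I_l|}\sum_{i\in I_l}S_F(l;\sigma_i,0),\qquad W_{lj}=\frac1{|I_l|}\sum_{i\in I_l}F(\sigma_i(l-j)).$$
3. Let $W_{\mathcal T}$ be the square submatrix of $W$ with columns in $\mathcal T$. Return a real $g$ within $\ell_1$ distance $\eta$ of $W_{\mathcal T}^{-1}y$.

The matrix $W$ is never written down.

**Proposition 4.** *Step 1 takes $O(R\log^3R)$ operations and ensures $|I_l|\ge L/2$ for all $l$. Whenever $|\mathcal T|=O(R)$ and all $|I_l|\ge L/2$, steps 2 and 3 take $O(LR)$ samples and $O(LR\log R\log(R\Gamma))$ operations, and $g$ satisfies Theorem 1(b).*

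Propositions 3 and 4 prove Theorem 1. Theorem 3 follows by choosing the multipliers at random (Appendix A.4).

### 3.3 Entrywise stability

Theorem 1 allows the whole error to fall on one coefficient, since the tail may concentrate next to a candidate after dilation. To prevent this, we build $\sigma$ as a sum of fractions with small prime denominators, chosen one at a time from the data.

Let $s=\log_2D$ and $\beta=1/s$. Let $\omega$ be the largest number of distinct prime factors of a positive integer up to $\max\{N,D\}$. Let $\mathcal P$ consist of the first $s\omega$ primes. Write $\mathbb E_y$ for the average over $y=u/q$, with $q$ uniform in $\mathcal P$ and $u$ uniform in $\{0,\dots,q-1\}$. Then
$$\gamma(m):=\mathbb E_y\,e(my)=\Pr_q[q\mid m]\le\beta\qquad\text{for }0<|m|\le\max\{N,D\}. \tag{3}$$
Since $\omega=O(\log N/\log\log N)$, the number of pairs $(u,q)$ is
$$Y=O(|\mathcal P|^2\log|\mathcal P|)=O(\log^2R\log^2N).$$
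Define the kernels
$$G_r(\theta)=\sum_{|m|<D}\hat F(m)\,(\gamma(m)+\beta)^r\,e(m\theta),\qquad 0\le r\le s .$$

**Algorithm 3 (certified estimates).** The input is a nonempty set $X$ of at most $32R$ frequencies.

1. Set $\sigma=0$.
2. For $r=s-1,\dots,0$, find the fraction $y=u/q$ that minimizes $\sum_{l\in X}S_{G_r}(l;\sigma+y,0)$, and add it to $\sigma$.
3. For $l\in X$, compute $U_l=S_F(l;\sigma,0)$ and $V_l=\mathbb E_yS_F(l;\sigma,y)$.
4. Return $V_l$ for the $\lceil|X|/2\rceil$ indices with the smallest $U_l-V_l$.

Step 2 makes the average leakage into $X$ small. The difference $U_l-V_l$ then shows which individual indices have small leakage.

**Proposition 5.** *Algorithm 3 takes $O(sYR)$ samples and $O(sYR\log^2R)$ operations. Every returned value satisfies*
$$|V_l-\hat f_l|\le3\|\hat f\|_1/D+7\eta .$$

Theorem 2 follows by repeatedly subtracting lower estimates, which keeps the residual spectrum nonnegative (Appendix A.3).

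In particular, when $\hat f\ge0$ and $\|\hat f\|_1\le1$, entrywise error $1/R$ costs $R\log^{O(1)}N$ samples. The following form of a known bound [8] shows that nonnegativity and adaptivity are both needed.

**Proposition 6.** *Suppose a deterministic algorithm achieves $\|g-\hat f\|_\infty\le1/R$ from $m$ exact samples whenever $\|\hat f\|_1\le1$. Suppose it is either non-adaptive and correct on nonnegative vectors, or adaptive and correct on all real vectors. Then $m=\Omega(\min\{N,R^2\})$.*

## 4 The multidimensional transform and grid samples

Let $f(x)=\sum_j\hat f_je(-x\cdot j)$, with $j\in\{0,\dots,n-1\}^d$ and $N=n^d$. Following [1], put $z=(1,n,\dots,n^{d-1})$. The map $j\mapsto j\cdot z$ is a bijection onto $\{0,\dots,N-1\}$. So $u\mapsto f(uz)$ is a one-dimensional signal with the same coefficients and the same noise bounds. Theorems 1–3 therefore hold in every dimension with the same constants. Writing a sample point or an output frequency in coordinates costs a further $O(d)$ operations.

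For $d=1$ and $N$ a power of two, Theorems 1 and 3 use only the grid points $m/N$. Algorithm 3 leaves the grid, but Gaussian interpolation, used for this purpose in [6], preserves nonnegativity. This gives a result in the discrete model of [7].

**Proposition 7.** *Let $d=1$, let $N$ be arbitrary, and allow samples only at the points $m/N$. A deterministic algorithm achieves $\|g-\hat f\|_\infty=O(t/R+\eta)$ with $R\log^{O(1)}(N\Gamma)$ samples and operations.*

## 5 Conclusion

Nonnegative spectra admit a noise-tolerant deterministic sparse FFT with $O(R\log N)$ samples. They also admit the $\ell_\infty/\ell_1$ guarantee at a cost linear in $R$ up to logarithms. Our bounds count exact operations; we have not analysed rounding errors or run experiments. For $d>1$ we sample off the product grid, as [1] does. We have not tried to optimize the constants or the logarithmic factors in Theorem 2.

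## Appendix A. Proofs

### A.1 Proofs for Section 3.1

**Proof of Proposition 1.** Put $A_0=\sum_j\hat f_j\,v(\sigma j)v(\sigma j)^*$. Its $(m,m')$ entry is $f((m-m')\sigma)/B$. The entries of $A-2\eta I-A_0$ have modulus at most $\eta/B$, so its operator norm is at most $\eta$. Hence
$$A_0+\eta I\preceq A\preceq A_0+3\eta I,$$
and $A$ is positive definite.

(i) Let $v=v(\sigma j)$ and $q=v^*A^{-1}v$. Testing $A\succeq\hat f_jvv^*$ on the vector $A^{-1}v$ gives $q\ge\hat f_jq^2$. Thus $1/q\ge\hat f_j$.

(ii) The matrix $A_0$ is the sum of a matrix of rank at most $R$ and a positive semidefinite matrix of trace $t$. By Weyl's inequality, its $(2R+1)$-st largest eigenvalue is at most $t/R$. That of $A$ is then at most $t/R+3\eta=\tau/2$.

Let $\Pi$ project onto $2R$ leading orthonormal eigenvectors of $A$. Then
$$1/\phi(\theta)\ge\frac2\tau\big(1-\|\Pi v(\theta)\|_2^2\big).$$
So $\phi(\theta)>\tau$ forces $\|\Pi v(\theta)\|_2^2>1/2$.

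Choose one such point in each even-numbered cell that has one. These points are $1/B$-separated. Applying (F1) to each of the $2R$ eigenvectors gives $\sum_\theta\|\Pi v(\theta)\|_2^2\le4R$. So there are fewer than $8R$ of them. The same holds for the odd-numbered cells.

(iii) The function $1/\phi$ is a trigonometric polynomial whose coefficients are the diagonal sums of $A^{-1}/B$. The $m$-th subdiagonal of $L(y)L(y)^*$ sums to $\sum_l(B-m-l)\,y_{l+m}\bar y_l$, which is a correlation of two sequences. So (F4) and a constant number of FFTs give all the coefficients. Evaluate by (F2), in batches of $B$ points. ∎

**Proof of Proposition 2.** Let $\operatorname{val}(u)$ be the 2-adic valuation of a residue modulo $2^k$, with $\operatorname{val}(0)=k$. Suppose $l\ne l'$ and $\operatorname{val}(l-l')\ge k-b$. For odd $a$, the number $a(l-l')/M$ is then a nonzero multiple of $1/B$ modulo 1, so the pair is not close. We may therefore assume $k>b$ and consider only pairs of valuation less than $k-b$.

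*Groups.* Sort $\mathcal M$ lexicographically by binary digits, lowest digit first. For a set $X$ with at least two elements, let its *pivot* $c$ be its median in this order, and put
$$X_v=\{l\in X:\operatorname{val}(l-c)=v\}.$$
Thus $X_k=\{c\}$. Every other $X_v$ is an interval of $X$ that avoids the median, so $|X_v|\le|X|/2$. Start from $X=\mathcal M$ and recurse on the nonempty parts. Call the sets that get split *groups*.

Each element lies in at most $\log_2K$ groups. Each pair is split in exactly one group, say as $l\in X_v$ and $l'\in X_{v'}$ with $v<v'$. In that case $\operatorname{val}(l-l')=v$.

*The potential.* For $l$ in a group with pivot $c$, let $x_l$ be the integer formed by the top $b$ bits of the $k$-bit residue $a(l-c)\bmod M$. If a pair split in this group is close, then
$$x_l+\varepsilon\equiv x_{l'}\pmod B\quad\text{for some }\varepsilon\in\{-1,0,1\}. \tag{4}$$
Let $\Psi(a)$ be the sum of $w_l+w_{l'}$ over all pairs with $v<k-b$ and all $\varepsilon$ for which (4) holds. Then $\Psi(a)$ bounds the sum in the proposition.

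Write $a=\sum_ia_i2^i$ with $a_0=1$. For $l\in X_v$ and $0\le r<b$, say that bit $r$ of $(x_l+\varepsilon)\bmod B$ is *due at time* $i=k-b+r-v$. This is bit $i+v$ of $a(l-c)+\varepsilon2^{k-b}$. It depends only on $a_0,\dots,a_i$, and it is independent of $a$ if $i<0$. If $i\ge1$, complementing $a_i$ complements it.

Consider a term of $\Psi$. The bits of $x_l+\varepsilon$ are due at $b$ consecutive times between $1$ and $k-1$. Each is due strictly later than the corresponding bit of $x_{l'}$, because $v<v'$. Fix $a_0,\dots,a_i$ and let the remaining bits of $a$ be uniform. If $r'$ bits of $x_l+\varepsilon$ are due by time $i$, the congruence has probability $2^{r'-b}$ when these bits agree with those of $x_{l'}$, and probability zero otherwise.

Taking $i=0$ shows that each pair is close with probability at most $3/B$, and that $\mathbb E\Psi\le3Kw/B$. We now fix $a_1,a_2,\dots$ in order, each time minimizing the conditional expectation of $\Psi$. The final $a$ satisfies the stated bound.

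*Implementation.* For each group keep a binary trie of depth $b$, creating nodes as needed. A node at depth $r+1$ stores the number $n$ and the total weight $w'$ of those elements $l'$ for which bits $0,\dots,r$ of $x_{l'}$ are already fixed and spell that node. Each element keeps three pointers, which follow the fixed bits of $x_l+\varepsilon$ for the three values of $\varepsilon$. Bits due at times at most $0$ are entered at the start.

The choice of $a_i$ affects the conditional probability of a term only if its element $l\in X_v$ has some bit $r$ due at time $i$. At that moment, the elements counted at depth $r+1$ are exactly those in the sets $X_{v'}$ with $v'>v$. For either value of $a_i$, the terms belonging to $l$ and $\varepsilon$ therefore contribute
$$2^{r+1-b}(nw_l+w'),$$
where $n$ and $w'$ are read from the child to which the pointer would move. We total these contributions for both values and choose the better one. Then we advance the pointers of all elements with a bit due, and update the counters at their $\varepsilon=0$ pointers.

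Each triple (group, element, bit) costs $O(1)$ operations. Sort the at most $K\log_2K$ pairs (group, element) by $v$. Those with a bit due at time $i$ then form a sliding window. Times at which the window is empty are skipped, with $a_i=0$. The total cost is $O(K\log K\,(b+\log K))=O(R\log^2R)$. ∎

**Proof of Proposition 3.** Suppose $\hat f_j>\tau$ and $j\bmod2^{k-1}\in\mathcal T_{k-1}$. Then $l=j\bmod2^k$ lies in $\mathcal M_k$, and $\sigma l\equiv\sigma j\pmod1$. By Proposition 1(i), its score exceeds $\tau$. By Proposition 1(ii), its cell is retained. Induction gives $j\in\mathcal T$.

Suppose next that $|\mathcal T_{k-1}|\le32R$, so that $K=|\mathcal M_k|\le64R$. By Proposition 2, at most $3K^2/(2B)\le6R$ pairs are close. Two candidates in one cell are close, and a cell with $n$ candidates satisfies $n\le1+\binom n2$. Hence $|\mathcal T_k|\le16R+6R\le32R$. Each step takes $B$ samples and $O(R\log^2R)$ operations. ∎

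### A.2 Proofs for Section 3.2

**Proof of Proposition 4.** Let $K=|\mathcal T|$.

*Isolation.* When $K\le32R$, Proposition 2 shows that the non-isolated indices carry at most a fraction $3K/B\le1/8$ of the weight in each round. The final total weight is thus at most $K(9/8)^L$. An index with $|I_l|<L/2$ would have weight greater than $2^{L/2}$. This is impossible, because $(8\sqrt2/9)^4>2$ and $2^{L/4}\ge K$.

*Conditioning.* Fix $i$. The points $\sigma_il$ with $l$ isolated are at distance at least $1/B$ from each other and from the image of every other element of $\mathcal T$. Also $F(\theta)\le1/(16r^2)$ when $\|\theta\|\ge r/B$. For $j\in\mathcal T$ it follows that
$$\sum_{l\ne j,\ l\ \mathrm{isolated}}F(\sigma_i(l-j))\le2\sum_{r\ge1}\frac1{16r^2}=\frac{\pi^2}{48}<\frac14 .$$
For an arbitrary $j$, the nearest isolated point on each side contributes at most 1, so the sum over all isolated $l$ is less than $9/4$. Since $|I_l|\ge L/2$ and $W_{ll}=1$, we obtain
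$$W_{\mathcal T}=I+E,\qquad\|E\|_{1\to1}\le\tfrac12,\qquad\|W\|_{1\to1}\le5 .$$

*Error.* Write $y=W\hat f+z$. For spectral noise, $z=\operatorname{Re}W\hat\nu$, so $\|z\|_1\le5\eta$.

For general noise, let $z_i(l)$ be the error in $S_F(l;\sigma_i,0)$. By (F1) and $\sum_m\hat F(m)^2\le1/D$,
$$\sum_{l\ \mathrm{isolated}}z_i(l)^2\le5B\eta^2/D=\tfrac52\eta^2 .$$
Cauchy–Schwarz and averaging over $i$ give $\|z\|_1\le\sqrt{10K}\,\eta$.

In both cases,
$$\|W_{\mathcal T}^{-1}y-\hat f_{\mathcal T}\|_1\le2\big(5\|\hat f_{\mathcal T^c}\|_1+\|z\|_1\big).$$
Adding $\|\hat f_{\mathcal T^c}\|_1$ and the tolerance $\eta$ gives Theorem 1(b).

*Cost.* To form $W_{\mathcal T}u$, evaluate $\sum_{j\in\mathcal T}u_je(-xj)$ on the $L$ progressions and apply the formula for $y$. By (F2), an exact product $Eu$ costs $O(LR\log^2R)$. By (F3) with $\epsilon=R^{-O(1)}$, a product with $\ell_1$ error at most $\|u\|_1/(8R)$ costs $O(LR\log R)$.

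Suppose $(I+E)u^*=r$. Iterate $u\leftarrow r-Eu$ from $u=0$, using approximate products. One step replaces the $\ell_1$ error $\delta$ by at most
$$\frac\delta2+\frac{\delta+\|u^*\|_1}{8R}\le\frac34\delta+\frac{\|u^*\|_1}{8R}.$$
After $O(\log R)$ steps the error is at most $\|u^*\|_1/R$.

Now start from $g=0$. Repeatedly compute the exact residual $r=y-W_{\mathcal T}g$, and add to $g$ the approximate solution just described. Each pass costs $O(LR\log^2R)$ and divides the error by $R$. The initial error is at most $2\|y\|_1=O(\sqrt R\,\Gamma\eta)$. So $O(\log(R\Gamma)/\log R)$ passes suffice. ∎

### A.3 Proofs for Section 3.3

**Proof of Proposition 5.**

*The kernels.* Comparing coefficients gives $G_0=F$ and
$$G_{r+1}(\theta)=\mathbb E_yG_r(\theta+y)+\beta\,G_r(\theta).$$
So every $G_r$ is a nonnegative function.

Let $\delta$ be an integer with $0<|\delta|<N$. If $q\nmid\delta$, then $u\delta/q$ has the same distribution modulo 1 as $u/q$. If $q\mid\delta$, it is zero modulo 1, and by (3) this case has probability at most $\beta$. Since $G_r\ge0$,
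$$\mathbb E_yG_r(\theta+y\delta)\le G_{r+1}(\theta). \tag{5}$$
Again by (3), for $r\le s$,
$$G_r(0)\le(1+\beta)^r/D+(2\beta)^r\le3/D+2^{-r}.$$
Hence $G_s(0)\le4/D$ and $\sum_{r<s}G_r(0)\le3$.

*The search.* Define
$$\Phi_r(\sigma)=\frac1{|X|}\sum_{l\in X}\sum_{j\ne l}\hat f_j\,G_r(\sigma(l-j)).$$
Then $\Phi_s(0)\le4\|\hat f\|_1/D$. Since $\hat f\ge0$, inequality (5) gives
$$\mathbb E_y\Phi_r(\sigma+y)\le\Phi_{r+1}(\sigma).$$

By (2), the quantity minimized in step 2, divided by $|X|$, is within $\eta G_r(0)$ of
$$\Phi_r(\sigma+y)+\frac{G_r(0)}{|X|}\sum_{l\in X}\hat f_l .$$
The second term does not depend on $y$. The selected $y$ therefore satisfies $\Phi_r(\sigma+y)\le\Phi_{r+1}(\sigma)+2\eta G_r(0)$. Summing over $r$, the final $\sigma$ satisfies
$$\Phi_0(\sigma)\le\Lambda:=4\|\hat f\|_1/D+6\eta .$$

*Certification.* Let $\lambda_l=\sum_{j\ne l}\hat f_jF(\sigma(l-j))\ge0$. The average of $\lambda_l$ over $X$ is $\Phi_0(\sigma)$. By (2), $U_l$ is within $\eta$ of $\hat f_l+\lambda_l$, and $V_l$ is within $\eta$ of
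$$\hat f_l+\sum_{j\ne l}\hat f_jF(\sigma(l-j))\gamma(l-j)\ \in\ [\hat f_l,\ \hat f_l+\lambda_l/4].$$
Here we used (3) and $\beta\le1/4$. Consequently,
$$\tfrac34\lambda_l-2\eta\le U_l-V_l\le\lambda_l+2\eta .$$

By Markov's inequality, at least $\lceil|X|/2\rceil$ indices have $\lambda_l\le2\Lambda$. Every returned index thus has $U_l-V_l\le2\Lambda+2\eta$, and so $\frac34\lambda_l\le2\Lambda+4\eta$. For such an index,
$$|V_l-\hat f_l|\le\frac{\lambda_l}4+\eta\le\frac{2\Lambda+4\eta}3+\eta\le\frac{3\|\hat f\|_1}D+7\eta .$$
The algorithm reads $O(sY)$ progressions of length $O(R)$, and processes each by (F2). ∎

**Proof of Theorem 2.** Compute $\mathcal T$ by Algorithm 1. We maintain a real vector $g$ supported on $\mathcal T$ with $\hat h=\hat f-g\ge0$, starting from $g=0$. Samples of the residual signal $h$ have error at most $\eta$. On each progression they are obtained from samples of $f$ in $O(R\log^2R)$ operations, by (F2).

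One round proceeds as follows. Put $H=\|\hat h\|_1=h(0)$, and let
$$\epsilon=3\big(\operatorname{Re}\tilde h(0)+\eta\big)/D+7\eta .$$
Then $3H/D+7\eta\le\epsilon\le3H/D+8\eta$. Apply Algorithm 3 to $h$ with $X=\mathcal T$, remove the returned indices from $X$, and repeat until $X$ is empty. After $O(\log R)$ calls we have $|V_l-\hat h_l|\le\epsilon$ for all $l\in\mathcal T$. Add $V_l-\epsilon$ to each $g_l$.

The new residual lies in $[0,2\epsilon]$ on $\mathcal T$ and equals $\hat f$ elsewhere. Using (1), $|\mathcal T|\le32R$ and $D\ge2^{11}R$, its mass is at most
$$3t+6R\eta+64R\epsilon\le H/2+3t+518R\eta .$$
After at least $\log_2\Gamma$ rounds we have $H\le6t+1037R\eta$. One more round leaves every residual entry on $\mathcal T$ at most
$$6H/D+16\eta\le t/R+20\eta .$$
Off $\mathcal T$, the entries are at most $\tau=2t/R+6\eta$.

There are $O(\log R\log\Gamma)$ calls to Algorithm 3, each with $sY=O(\log^3R\log^2N)$. This gives the stated costs. ∎

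**Proof of Proposition 6.** Take the sampling functionals, which in the adaptive case are those used on the input $0$. Let $P$ be the orthogonal projection of $\mathbb R^N$ onto the span of their real and imaginary parts. Its trace is at most $2m$, so $P_{jj}\le2m/N$ for some $j$.

Let $z$ be the $j$-th column of $I-P$. All its samples vanish, and
$$z_j\ge1-2m/N,\qquad\|z\|_1\le1+\sqrt{NP_{jj}}\le1+\sqrt{2m}.$$
If $m\ge N/4$ we are done, so assume $z_j\ge1/2$.

In the adaptive case, $z/\|z\|_1$ and $0$ produce the same output. In the non-adaptive case, the positive and negative parts of $z/\|z\|_1$ do. Either way $z_j/\|z\|_1\le2/R$. Hence $1+\sqrt{2m}\ge R/4$, and also $m\ge1$, which gives the bound. ∎

### A.4 Proof of Theorem 3

Run Algorithms 1 and 2 with independent uniformly random odd multipliers, so that all sample points can be drawn in advance. Theorem 1(a) always holds, by Proposition 3.

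Consider one pruning step applied to $K$ candidates, of which $n_c$ fall in cell $c$. The candidates are independent of the new multiplier. By Proposition 2, $\mathbb E\sum_cn_c^2\le K+3K^2/B$. By Cauchy–Schwarz, the number $K'$ of survivors satisfies $K'^2\le16R\sum_cn_c^2$. Hence
$$\mathbb E K'^2\le16RK+48RK^2/B\le K^2/8+1024R^2. \tag{6}$$
Since $K=2|\mathcal T_{k-1}|$, induction gives $\mathbb E|\mathcal T_k|^2\le2048R^2$ for all $k$.

After the last level, prune $r$ more times with $M=N$ and fresh multipliers, without doubling the list. The list never grows, and (a) is preserved. When $K>64R$, the right side of (6) is at most $3K^2/8$. So each extra step multiplies $\mathbb E[K^2\mathbf 1_{K>64R}]$ by at most $3/8$. For a suitable $r=O(\log(1/p))$, Markov's inequality gives $|\mathcal T|\le64R$ with probability at least $1-p/2$.

Given $|\mathcal T|\le64R$, a random multiplier fails to isolate a fixed $l$ with probability at most $3\cdot64R/B\le3/16$. Thus
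$$\Pr\big[|I_l|<L/2\big]\le2^L(3/16)^{L/2}=(3/4)^{L/2}.$$
For a suitable $L=O(\log(R/p))$, all $|I_l|\ge L/2$ with probability at least $1-p/2$.

Both conditions can be checked, and we report failure if either is violated. Otherwise Proposition 4 gives (b). The sample count is $O(R(\log N+r+L))=O(R\log(N/p))$. The expected cost is
$$O\big(R\log^2R\log(N/p)+LR\log R\log(R\Gamma)\big),$$
which is within the stated bound. ∎

### A.5 Proof for Section 4

**Proof of Proposition 7.** Poisson summation gives
$$\sum_{m\in\mathbb Z}f(m/N)\,e^{-\pi(Nx-m)^2}=\sum_{j\in\mathbb Z}\hat f_{j\bmod N}\,e^{-\pi j^2/N^2}e(-xj).$$
We also use that $\sum_{k\in\mathbb Z}e^{-\pi(u+k)^2}\le2$ for all real $u$.

Restrict the left side to $|Nx-m|<J$ and the right side to $|j|<JN$. Each restriction changes the sum by $O(\|\hat f\|_1e^{-\pi J^2})$, which is at most $\eta$ for a suitable integer $J=O(\sqrt{\log\Gamma})$. So $O(J)$ grid samples give the truncated right side at any real $x$, with error at most $4\eta$.

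After a shift of frequencies by $JN$, this is a signal with a nonnegative spectrum of length $2JN$. Deleting the at most $2JR$ copies of the $R$ largest entries of $\hat f$ leaves mass at most $2t$. Apply Theorem 2 with sparsity $2JR$ and noise level $4\eta$. For $0\le j<N$, divide the estimate at the original frequency $j$ by $e^{-\pi j^2/N^2}\ge e^{-\pi}$. The resulting error is $O(t/R+\eta)$. ∎

## References

[1] P.-D. Letourneau, M. H. Langston, B. Meister, R. Lethin. A sparse multidimensional FFT for real positive vectors. arXiv:1604.06682.

[2] H. Hassanieh, P. Indyk, D. Katabi, E. Price. Nearly optimal sparse Fourier transform. STOC 2012.

[3] M. Kapralov. Sample efficient estimation and recovery in sparse FFT via isolation on average. FOCS 2017.

[4] M. Cheraghchi, J. Lyu. A nonadaptive sparse Fourier transform in every dimension. arXiv:2611.25334.

[5] M. Iwen. Combinatorial sublinear-time Fourier algorithms. Found. Comput. Math., 2010.

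[6] S. Merhi, R. Zhang, M. Iwen, A. Christlieb. A new class of fully discrete sparse Fourier transforms. J. Fourier Anal. Appl., 2018.

[7] Y. Li, V. Nakos. Deterministic sparse Fourier transform with an $\ell_\infty$ guarantee. arXiv:1903.00995.

[8] S. Ganguly. Lower bounds on frequency estimation of data streams. CSR 2008.

[9] K. Bringmann, M. Kapralov, M. Makarov, V. Nakos, A. Yagudin, A. Zandieh. Traversing the FFT computation tree for dimension-independent sparse Fourier transforms. arXiv:2107.07347.

[10] G. Plonka, K. Wannenwetsch. A sparse fast Fourier algorithm for real nonnegative vectors. arXiv:1602.05444.

[11] G. Plonka, K. Wannenwetsch, A. Cuyt, W.-s. Lee. Deterministic sparse FFT for $M$-sparse vectors. Numer. Algorithms, 2018.

[12] G. Plonka, T. von Wulffen. Deterministic sparse sublinear FFT with improved numerical stability. arXiv:2004.11097.

[13] J. Capon. High-resolution frequency-wavenumber spectrum analysis. Proc. IEEE, 1969.

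[14] B. Musicus. Fast MLM power spectrum estimation from uniformly spaced correlations. IEEE Trans. Acoust. Speech Signal Process., 1985.

[15] M. Dietzfelbinger, T. Hagerup, J. Katajainen, M. Penttonen. A reliable randomized algorithm for the closest-pair problem. J. Algorithms, 1997.

[16] R. Raman. Priority queues: small, monotone and trans-dichotomous. ESA 1996.

[17] T. Hagerup, P. B. Miltersen, R. Pagh. Deterministic dictionaries. J. Algorithms, 2001.

[18] P. Raghavan. Probabilistic construction of deterministic algorithms. J. Comput. Syst. Sci., 1988.

[19] H. L. Montgomery, R. C. Vaughan. The large sieve. Mathematika, 1973.

[20] V. Y. Pan. *Structured Matrices and Polynomials.* Birkhäuser, 2001.

[21] A. Dutt, V. Rokhlin. Fast Fourier transforms for nonequispaced data. SIAM J. Sci. Comput., 1993.

[22] G. Ammar, W. Gragg. The generalized Schur algorithm for the superfast solution of Toeplitz systems. Lecture Notes in Math. 1237, 1987.

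[23] I. Gohberg, A. Semencul. On the inversion of finite Toeplitz matrices and their continuous analogs. Mat. Issled., 1972.
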